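# Fuel on the Fire: Gradient Bias Multiplies the Cost of Hard-Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard-thresholding gradient descent finds a $k^*$-sparse minimizer of a $\kappa$-conditioned problem when it keeps $\Theta(\kappa^2k^*)$ coordinates. It has been suggested that a biased gradient oracle can offset the bias of the thresholding step. We prove that in the worst case the two biases multiply, and we determine the factor $\tau$. It is $m$ for biased SVRG, $n$ for biased SAGA and $\min\{\sqrt m,\kappa\}$ for SARAH, where $n$ is the number of components and $m$ the epoch length. Any fixed amount of memory bias triggers the full factor.

Above step size $\Theta(1/(\tau L))$, each method diverges in mean square on a smooth, strongly convex problem, however many coordinates it keeps. Consequently, convergence requires sparsity $\Theta(\tau^2\kappa^2k^*)$, and we prove matching upper bounds. For biased SAGA other than SAG, the lower bound assumes $\kappa\ge4n$.

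## 1 Introduction

Sparse learning often leads to the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nf_i(x)\quad\text{s.t. }\|x\|_0\le k^*.$$
The standard method relaxes the sparsity to some $k\ge k^*$ and iterates
$$x^{t+1}=\mathcal H_k(x^t-\eta g^t),\tag{1}$$
where $\mathcal H_k$ keeps the $k$ entries of largest magnitude and $g^t$ estimates $\nabla f(x^t)$.

With exact gradients, $\eta=\Theta(1/L)$ and $k=O(\kappa^2k^*)$ suffice (Jain et al., 2014). This sparsity is also necessary for (1) (Liu & Foygel Barber, 2020; Axiotis & Sviridenko, 2022). Unbiased variance reduction preserves both orders (Li et al., 2016).

Without thresholding, well-known biased oracles are just as forgiving. SAG converges at $\eta=1/(16L)$ for every $n$ (Schmidt et al., 2017). SARAH converges at $\eta=1/(2L)$ with epochs of length $\Theta(\kappa)$ (Nguyen et al., 2017).

Driggs et al. (2022) divided such oracles into *memory-biased* and *recursively biased* ones. They proved proximal convergence at the smaller steps $O(1/(nL))$ and $O(1/(\sqrt nL))$, respectively. Anonymous (n.d.) brought this classification to (1), viewing $\mathcal H_k$ as a second source of bias. That paper argues that recursive bias partly cancels the bias of $\mathcal H_k$, so that SARAH outperforms both memory-biased and unbiased oracles. Its evidence is experimental or compares upper bounds, which leaves the underlying question open:

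> What is the true cost of combining a biased gradient oracle with hard-thresholding?

The closest negative evidence we know of is due to Morin & Giselsson (2019). They found numerically that biased SAGA needs steps of order $1/(nL)$ on certain rotational operators, while their experiments on gradients suggested steps independent of $n$. We show that thresholding creates this obstruction for gradients of strongly convex functions.

Our contributions are as follows.

1. We construct piecewise quadratic problems on which each biased oracle makes (1) diverge unless the step is small (Theorems 1 and 2). These constructions are the main new ingredient.
2. We determine the largest safe step and the least sufficient sparsity up to constants (Theorem 4).
3. We confirm that recursive bias is polynomially better than memory bias, and show that both are polynomially worse than no bias.

| Oracle | Largest safe step | Least sparsity |
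|---|---|---|
| Unbiased (known) | $1/L$ | $\kappa^2k^*$ |
| SARAH | $1/(\min\{\sqrt m,\kappa\}L)$ | $\min\{m,\kappa^2\}\,\kappa^2k^*$ |
| B-SVRG, fixed $\theta>1$ | $1/(mL)$ | $m^2\kappa^2k^*$ |
| SAG, and B-SAGA with fixed $\theta>1$ and $\kappa\ge4n$ | $1/(nL)$ | $n^2\kappa^2k^*$ |

## 2 Two Sources of Bias

### 2.1 Biased variance-reduced oracles

At each step an index $i$ is drawn uniformly and independently from $[n]$. The oracles are
$$\begin{aligned}
\text{B-SAGA:}\quad&g^t=\tfrac1\theta\big(\nabla f_i(x^t)-\nabla f_i(\varphi_i^t)\big)+\tfrac1n\textstyle\sum_j\nabla f_j(\varphi_j^t),\\
\text{B-SVRG:}\quad&g^t=\tfrac1\theta\big(\nabla f_i(x^t)-\nabla f_i(\varphi)\big)+\nabla f(\varphi),\\
\text{SARAH:}\quad&g^t=\nabla f_i(x^t)-\nabla f_i(x^{t-1})+g^{t-1}.
\end{aligned}$$
The first two are unbiased for $\theta=1$ and memory-biased for $\theta>1$. B-SAGA starts with $\varphi_j^0=x^0$ and replaces $\varphi_i$ by $x^t$ after each step. The choice $\theta=n$ gives SAG.

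B-SVRG and SARAH run in epochs of $m$ steps. An epoch starts at the snapshot $\varphi$ with $g=\nabla f(\varphi)$. The next snapshot is either the last of the $m$ new iterates or a uniformly random one. Our results hold for both rules. The suffix "-HT" means that the oracle is used in (1).

### 2.2 The hard-thresholding operator

Ties in $\mathcal H_k$ are broken by lowest index, and $x^0$ is $k$-sparse.

**Lemma 1** (Liu & Foygel Barber, 2020). *If $\|y\|_0\le k^*\le k$, then for every $z$,*
$$\langle z-\mathcal H_k(z),\,y-\mathcal H_k(z)\rangle\le\tfrac12\sqrt{k^*/k}\,\|y-\mathcal H_k(z)\|^2.$$

### 2.3 Problem classes

Put $\kappa=L/\mu$ and let $k^*\ge1$. Our lower bounds hold in the following favorable class.

**Definition 1.** The class $\mathcal F$ consists of the problems, in any dimension, in which each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and the unconstrained minimizer satisfies $\|x^*\|_0\le k^*$.

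**Definition 2.** A method *converges on $\mathcal F$* if $\mathbb Ef(x^t)\to f(x^*)$ for every problem in $\mathcal F$ and every $k$-sparse $x^0$. It *diverges on $\mathcal F$* if $\sup_t\mathbb E\|x^t-x^*\|^2=\infty$ for some such problem and start.

Our upper bounds need only restricted conditions, which every problem in $\mathcal F$ satisfies.

**Assumption 1 (RSC and RSS).** Whenever $\|x-x'\|_0\le2k$,
$$f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\tfrac\mu2\|x-x'\|^2,\qquad\|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|.$$

## 3 How the Biases Interact

### 3.1 Memory bias

For $\beta\ge4$, consider the ridge-regularized squared hinge loss
$$\psi(x)=\tfrac14\|x\|^2+\tfrac14(x_1-2\beta x_2)_+^2+\tfrac14(x_2-2\beta x_1)_+^2.$$
It is $\frac12$-strongly convex and $3\beta^2$-smooth, with minimizer $0$. For $r\ge0$,
$$\nabla\psi(re_1)=r(1,-\beta),\qquad\nabla\psi(re_2)=r(-\beta,1).\tag{2}$$

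An iterate confined to the two positive axes therefore sees the gradient of an *indefinite* quadratic. While it descends one axis, it stores a large push along the other, which $\mathcal H_1$ blocks. Near the origin the support changes, and the stored push sends the iterate farther out than before.

**Theorem 1 (Memory-biased oracles).** *For every $k\ge1$, the following methods diverge on $\mathcal F$.*

*(a) B-SVRG-HT with $\delta=1-1/\theta>0$, if $\kappa\ge96/\delta^2$ and $\eta\ge192/(\delta^3mL)$.*

*(b) SAG-HT, if $\kappa\ge150$ and $\eta\ge2000/(nL)$.*

*(c) B-SAGA-HT with $1<\theta_0\le\theta\le n$, if $\kappa\ge4n$ and $\eta\ge C/(nL)$. Here $C$ depends only on $\theta_0$.*

**Remark 1.** For $n\ge32000$, part (b) includes the step $1/(16L)$, at which SAG without thresholding converges.

### 3.2 Recursive bias

On identical components SARAH returns exact gradients, so its instability needs a different mechanism. A blocked coordinate first builds up a large gradient in a direction of high curvature. On entering the support it relaxes quickly, leaving a sampling error in the recursive estimator. That error drives the coordinate far into a region of low curvature, which loads the next blocked coordinate.

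**Theorem 2 (Recursively biased oracle).** *There is an absolute constant $C$ such that, for every $n\ge2$ and every even $k$, SARAH-HT diverges on $\mathcal F$ whenever*
$$\eta\ge\frac{C}{\min\{\sqrt m,\kappa\}\,L}.$$

**Remark 2.** For large $\kappa$, this includes the usual SARAH parameters $\eta=1/(2L)$ and $m=\Theta(\kappa)$.

### 3.3 The price of a small step

Write $\tau=m$ for B-SVRG, $\tau=n$ for B-SAGA and $\tau=\min\{\sqrt m,\kappa\}$ for SARAH. Shrinking the step to order $1/(\tau L)$ has two costs. The first adapts the known fixed-point obstruction for exact gradients.

**Lemma 2.** *Consider any of the three methods.*

*(a) If $\kappa\ge6$ and $k<k^*/(3\eta\mu)^2$, then on some problem in $\mathcal F$ the method stays forever at a point $x^0\ne x^*$.*

*(b) If $\tau\eta\mu\le1/4$, then for some problem in $\mathcal F$ and some $x^0\neq x^*$,*
$$\mathbb Ef(x^t)-f(x^*)\ge e^{-8\eta\mu t}\,\big(f(x^0)-f(x^*)\big)\quad\text{for all }t.$$

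## 4 Sharp Bounds for Biased Hard-Thresholding Algorithms

### 4.1 Convergence at the critical step

The next theorem combines Lemma 1 with mean-squared-error bounds of the kind used by Driggs et al. (2022). Let $\tau'=\tau$ for the memory-biased oracles. For SARAH, let $\tau'=\sqrt m$ if $\sqrt m<40\kappa$, and $\tau'=\kappa$ otherwise. Thus $\tau\le\tau'\le40\tau$.

**Theorem 3.** *Let Assumption 1 hold, and let $x^*$ be any $k^*$-sparse vector. For SARAH with $\sqrt m\ge40\kappa$, assume also $\nabla f(x^*)=0$. Take*
$$\eta=\frac1{24\tau'L},\qquad k\ge\frac{4k^*}{(\eta\mu)^2}.$$
*For $\varepsilon\le1/2$, after $O((\tau\kappa+m)\log(1/\varepsilon))$ iterations the current snapshot $\hat x$ satisfies*
$$\mathbb Ef(\hat x)-f(x^*)\le\varepsilon\,\big(f(x^0)-f(x^*)\big)_+.$$
*For B-SAGA, $\hat x$ is the current iterate and the term $m$ is absent.*

### 4.2 The exact cost of bias

**Theorem 4 (Main result).** *Fix $\theta_0>1$ and consider one of the following methods:*

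- *B-SVRG-HT with $\theta\ge\theta_0$;*
- *B-SAGA-HT with $\theta_0\le\theta\le n$, where $\theta=n$ or $\kappa\ge4n$;*
- *SARAH-HT with $n\ge2$ and even $k$.*

*Suppose $\kappa$ exceeds a constant depending only on $\theta_0$. Among all pairs $(\eta,k)$ for which the method converges on $\mathcal F$,*
$$\sup\eta=\Theta\Big(\frac1{\tau L}\Big),\qquad\min k=\Theta(\tau^2\kappa^2k^*).$$
*Every such pair needs $\Omega(\tau\kappa\log(1/\varepsilon))$ iterations in the worst case to reach relative error $\varepsilon$. The constants depend only on $\theta_0$.*

*Proof.* By strong convexity, convergence excludes divergence. Theorems 1 and 2 therefore give $\eta<C/(\tau L)$. For $\kappa\ge\max\{6,4C\}$, Lemma 2 gives $k\ge\tau^2\kappa^2k^*/(9C^2)$ and the iteration bound. Theorem 3 supplies a convergent pair of the stated orders. ∎

For comparison, the standard SAGA analysis (Defazio et al., 2014) survives thresholding.

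**Proposition 1.** *With $\theta=1$, $\eta=1/(8L)$ and $k\ge256\kappa^2k^*$, B-SAGA-HT converges on $\mathcal F$ at the linear rate $1-\min\{1/(16\kappa),1/(2n)\}$.*

**Remark 3.** When $\kappa\ge4n$, moving from $\theta=1$ to $\theta=1.01$ thus multiplies the required sparsity by $\Theta(n^2)$. With $m=n$, SARAH multiplies it by $\Theta(n)$.

## 5 Conclusion

On convex finite sums, neither memory bias nor recursive bias offsets hard-thresholding in the worst case. Each divides the safe step by a factor $\tau$ and multiplies the required sparsity by $\tau^2$.

Our results concern constant steps, worst-case starting points and guarantees in expectation. Divergence is deterministic for B-SVRG with last-iterate snapshots. For the other methods we do not claim almost-sure divergence. B-SAGA with $1<\theta<n$ and $\kappa<4n$ remains open, as do zeroth-order oracles.

## References

Anonymous. Fight fire with fire: Multi-biased interactions in hard-thresholding. Manuscript under review, n.d.

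K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.

A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

D. Driggs, J. Liang, and C.-B. Schönlieb. On biased stochastic gradient estimation. *JMLR*, 2022.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

X. Li, R. Arora, H. Liu, J. Haupt, and T. Zhao. Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711, 2016.

H. Liu and R. Foygel Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 2020.

M. Morin and P. Giselsson. Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods. arXiv:1903.09009, 2019.

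L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. *Mathematical Programming*, 2017.

## A Notation and Reductions

We write $w=1/\theta$, $p=1/n$ and $z=x^t-\eta g^t$. The symbol $\mathbb E_t$ denotes expectation over the index drawn at step $t$. For B-SAGA, $y_i=\nabla f_i(\varphi_i)$ and $\bar y=\frac1n\sum_iy_i$. We use three reductions.

*Scaling.* Multiplying all $f_i$ by $\lambda$ and dividing $\eta$ by $\lambda$ leaves the iterates unchanged.

*Homogeneity.* The divergent examples have positively homogeneous gradients. Scaling the state by a positive factor therefore scales the whole future trajectory.

*Copying.* Given an example with sparsity $k_0$, sum $\ell$ copies of each $f_i$ on disjoint variables. List the copies of each coordinate consecutively, and start all copies equally. The copies stay equal, and $\mathcal H_{\ell k_0}$ acts as $\mathcal H_{k_0}$ on each. The constants $L$ and $\mu$ do not change. It therefore suffices to prove Theorem 1 for $k=1$ and Theorem 2 for $k=2$.

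## B Proof of Lemma 2

(a) Let $u$ and $v$ be the normalized indicator vectors of disjoint sets of sizes $k$ and $k^*$. Take
$$f_i(x)=\tfrac12(x-v)^\top A(x-v),\qquad A=\mu I+\mu(u+2v)(u+2v)^\top.$$
The eigenvalues of $A$ are $\mu$ and $6\mu$, and $\nabla f(u)=-3\mu v$. Start at $x^0=u$. Every oracle returns $\nabla f(u)$ until the iterate moves. Since $3\eta\mu/\sqrt{k^*}<1/\sqrt k$, it never moves.

(b) Take $f_i=\frac\mu2\|x\|^2$ and $x^0=e_1$, so that thresholding has no effect.

- SARAH is gradient descent.
- In B-SVRG, $s\le m$ steps multiply the snapshot by $1-\theta+\theta(1-w\eta\mu)^s\ge1-s\eta\mu\ge e^{-2s\eta\mu}$.
- In B-SAGA, $X=\mathbb Ex_1$ and $Y=\mathbb E\bar y_1/\mu$ evolve by $X'=X-\eta\mu(wX+(1-w)Y)$ and $Y'=(1-p)Y+pX$. If $0<Y\le2X$, then $X'\ge(1-2\eta\mu)X$ and $0<Y'\le(2-p)X\le2X'$.

In every case $\mathbb Ex_1^t\ge e^{-4\eta\mu t}$. Jensen's inequality completes the proof. ∎

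## C Proofs for Memory-Biased Oracles

### C.1 Proof of Theorem 1(a)

If $\eta L>3\theta$, take $f_i=\frac L2\|x\|^2$. Any $s\ge1$ steps multiply the snapshot by $1-\theta+\theta(1-w\eta L)^s$, which has modulus at least $2$.

Otherwise take $\beta=4/\delta$ and $f_i=\lambda\psi$ with $\lambda=L/(3\beta^2)$. This problem lies in $\mathcal F$ because $\kappa\ge6\beta^2$. The number $h=\eta\lambda$ satisfies $h\ge4/(m\delta)$ and $hw\beta\le1/4$. Let the snapshot be $e_1$.

At $x=re_1$ with $r>0$, equation (2) gives
$$z_1=r-h(wr+\delta),\qquad z_2=h\beta(wr+\delta).$$
Since $z_1>-z_2$, the next iterate lies on a positive axis. While it stays on the first axis, it decreases by at least $h\delta$ per step. It therefore reaches the second axis within $\lceil m/4\rceil$ steps, with value at least $h\delta\beta$.

At $x=re_2$ with $r>0$,
$$z_1=h(w\beta r-\delta),\qquad z_2=(1-hw)r+h\delta\beta>|z_1|.$$
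So the iterate stays on the second axis. Its $j$-th value there is at least
$$h\delta\beta\sum_{l<j}(1-hw)^l\ge\tfrac12\delta\beta\min\{jh,1\}.$$

From step $m/2$ on, we have $j\ge m/4$, so this value is at least $2$. Thus the next snapshot always lies on a positive axis, and its norm is at least $2$ with probability at least $1/2$. By symmetry and homogeneity, $\mathbb E\|\varphi\|^2$ at least doubles in each epoch. ∎

### C.2 Proof of Theorem 1(b)

If $\eta L>4n$, take $f_i=\frac L2x^2$ and $x^0=1$. The means obey
$$X_{t+1}=(2-p-p\eta L)X_t-(1-p)X_{t-1},\qquad X_{-1}=1+\eta L,\quad X_0=1.$$
One characteristic root is below $-1$, and the other is nonpositive. The two initial values are positive, so the unstable mode is present.

Otherwise take $\beta=5$, $f_i=L\psi/75$ and $x^0=e_1$. Then $h=p\eta L/75$ satisfies $26p^2\le h\le1/16$.

**The iterates stay on the positive axes.** Suppose this holds up to time $t$. Let $r>0$ be the active entry of $x^t$. Let $u$ and $c$ be the active and inactive entries of $-\eta g^t$. The SAG direction is an average of past gradients, so it is a nonnegative combination of $(1,-5)$ and $(-5,1)$. Hence
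$$c+u\ge0,\qquad c+5u\ge0.\tag{3}$$
The entries $r+u$ and $c$ of $z$ have positive sum. So $\mathcal H_1$ keeps the larger one, which is positive.

**A growing potential.** Define $\omega=\sqrt{1-p}\,e^{\mathrm i\Omega}$, with $0<\Omega<\pi$, by $|1-\omega|^2=h$. Then $\omega+\bar\omega=2-p-h$. Also $h\le p^2+\Omega^2$, so $\Omega\ge5p$.

On the closed upper half-plane, set
$$\Phi(\zeta)=|\zeta|\,2^{\arg(\zeta)/\pi}.$$
This function is positively homogeneous, and its angular part $a$ satisfies $a+a''>0$. It is therefore convex and subadditive.

Let $r_-\ge0$ be the value of the currently active coordinate at time $t-1$, with $r_-=1+\eta L/75$ when $t=0$. Put
$$\zeta^t=r-\bar\omega r_-,\qquad\tilde\zeta=(r+u)-\bar\omega r.$$
Both lie in the closed upper half-plane. The table update gives $\mathbb E_tu=(1-p)(r-r_-)-hr$, which means $\mathbb E_t\tilde\zeta=\omega\zeta^t$. This number has positive imaginary part, so its argument is $\arg\zeta^t+\Omega$. Jensen's inequality gives
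$$\mathbb E_t\Phi(\tilde\zeta)\ge\sqrt{1-p}\;2^{\Omega/\pi}\,\Phi(\zeta^t)\ge e^{p/10}\Phi(\zeta^t).$$

**A change of support cannot decrease the potential.** If the support is unchanged, then $\zeta^{t+1}=\tilde\zeta$. Otherwise $\zeta^{t+1}=c\ge r+u$. By subadditivity,
$$\Phi(\tilde\zeta)\le\Phi(u)+r\,\Phi(1-\bar\omega)\le\Phi(u)+r/2.$$
For $u\ge0$, the right side is at most $r+u\le c$. For $u<0$, it equals $\frac12(r+u)+\frac52|u|$, which is at most $c$ by (3).

Thus $\mathbb E\Phi(\zeta^t)\ge e^{pt/10}\Phi(\zeta^0)$. Since $\Phi(\zeta^t)\le2\|x^t\|+2\|x^{t-1}\|$, the method diverges. ∎

### C.3 Proof of Theorem 1(c)

**Steps $\eta>2/L$.** Take $f_1=\frac L2x^2$, $f_i=0$ for $i>1$, and $x^0=1$. Let $t_j$ be the $j$-th positive time at which index $1$ is drawn. Put $X_j=\mathbb Ex^{t_j}$, with $X_0=X_{-1}=1$. The gaps between these times are independent with mean $n$. Hence, with $a=\eta L(w-p)\ge0$,
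$$X_{j+1}=(1-\eta L-a)X_j+aX_{j-1}.$$
The characteristic polynomial is negative at $-1$ and positive at $1$. So one root is below $-1$, the other lies in $(-1,1)$, and $|X_j|$ grows exponentially.

If $\mathbb E(x^t)^2$ were bounded, Cauchy–Schwarz would give
$$|X_j|=O\Big(\sum_t\sqrt{\Pr(t_j=t)}\Big)=O\Big(\sqrt{\mathbb E(1+t_j)^2}\Big)=O(jn),$$
a contradiction.

**Steps $\eta\le2/L$.** We find $\beta$ and $n_0$, depending only on $\theta_0$, such that the choice $f_i=\psi$, $\eta=1/n$, $x^0=e_1$ diverges for $n\ge n_0$.

This suffices by scaling. The function $\psi/(n\eta)$ is $L$-smooth when $\eta\ge3\beta^2/(nL)$, and its strong convexity is at least $L/(4n)$. Taking $C>2n_0$ makes the range $C/(nL)\le\eta\le2/L$ empty for $n<n_0$.

*Mean dynamics.* On the first positive axis, the conditional mean update of $(x_1,-\bar y_1,-\bar y_2)$ is the Euler scheme, with step $1/n$, for
$$\dot X=-wX+(1-w)P,\qquad\dot P=-X-P,\qquad\dot Q=\beta X-Q.\tag{4}$$
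Thus $\ddot X+(1+w)\dot X+X=0$. This oscillator is underdamped because $w<1$.

Start it from $(X,P)=(0,1)$ or $(1,-1)$. Then $X$ is positive until a simple zero $u_*>0$. Also $X\le\sqrt2$, since $X^2+\dot X^2$ does not increase. Compactness of $w\in[0,1/\theta_0]$ gives constants $U,c>0$, depending only on $\theta_0$, such that:

- $u_*\le U$ and $\int_0^{u_*}e^{u-u_*}X(u)\,du\ge c$;
- $X(u)\ge c\min\{u,u_*-u\}$ on $[0,u_*]$;
- $X(u_*+v)\le-cv$ for $v\in[0,1]$.

Put $K=\max\{2,4/c\}$ and $\delta=1-1/\theta_0$. Call a state *ready for axis 1 at scale $S$* if $-\bar y_1=S$ and, for all $i$,
$$|y_{i,1}|\le KS,\quad|y_{i,2}|\le\frac{KS}{\sqrt\beta},\quad|x_1|\le\frac{4KS}n,\quad|x_2|\le\frac{4KS}{n\sqrt\beta}.$$
Readiness for axis 2 is defined symmetrically.

**Claim.** Take $\beta$ large and then $n$ large. With probability at least $1/2$, a ready state becomes ready for the other axis within $(U+2)n$ steps, at no less than twice the scale.

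Normalize $S=1$. Asymptotic notation now refers to $n\to\infty$ with $\beta$ fixed. The quantity $\max_{s\le t}(1+\|x^s\|)$ grows by a factor $1+O(1/n)$ per step. Hence all iterates and table entries are $O(1)$ during these steps.

*Take-off.* For $t\le N=\lceil n^{3/4}\rceil$, we have $x^t=o(1)$, and $\bar y$ changes by $o(1)$. Therefore
$$|g_1^t|\le4K,\qquad|g_2^t|\le4K/\sqrt\beta,\qquad\mathbb E_t[-g_1^t]\ge\delta/2.$$
Let $R=\lfloor\beta^{1/4}\rfloor-1$. During the first $R$ steps, $n|z_2|\le4K(R+1)/\sqrt\beta$. Coordinate 1 is discarded only if $|z_1|\le|z_2|$, so the total amount discarded from it is at most $4K/n$.

For large $\beta$ we have $\delta R/4>12K$. Azuma's inequality and a union bound also give, with probability at least $3/4$,
$$\sum_{s<t}(-g_1^s)\ge\delta t/4\qquad(R\le t\le N).$$
On this event, induction gives $nx_1^t\ge\delta t/4-8K>4K$ for $R\le t\le N$. The iterate therefore stays on the first positive axis during these steps.

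*Flight.* Let $t_*$ be the first $t\ge R$ for which $x^{t+1}$ is not on the open positive first axis. Up to time $\min\{t_*,(U+1)n\}$, the state follows the Euler scheme for (4) with two errors. One is a martingale with increments $O(1/n)$. The other comes from the first $R$ steps and totals $O(1/n)$.

By the inequalities of Doob and Grönwall, the state stays within $O(n^{-1/3})$ of the solution with probability $1-o(1)$. Leaving the axis requires $x_1=O(1/n)$. The bounds on $X$ then force $|t_*-nu_*|\le N+1$.

*Landing.* At time $t_*+1$, for large $\beta$,
$$S':=-\bar y_2\ge c\beta-K/\sqrt\beta-o(1)\ge c\beta/2\ge\max\{2,\sqrt\beta\}.$$
Every old or new table entry satisfies $|y_{i,2}|\le2\beta\le KS'$ and $|y_{i,1}|\le K\le KS'/\sqrt\beta$. The last step either changed the support or crossed zero. In both cases $|x_j|\le|g_j|/n$ for $j=1,2$, and $|g_j|$ is at most three times the corresponding table bound. The state is ready for axis 2, which proves the claim.

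The flight and landing arguments also apply from $x^0=e_1$, with $R=0$ and $(X,P,Q)=(1,-1,\beta)$. So with probability at least $2^{-j}$, we have $\|\bar y\|\ge2^j$ within $j(U+2)n$ steps. Some earlier iterate then has norm at least $2^j/(3\beta^2)$. The sum of $\mathbb E\|x^t\|^2$ over these $O(jn)$ steps is at least $2^j/(9\beta^4)$, which proves divergence. ∎

## D Proof for the Recursively Biased Oracle

### D.1 The instance

Work in $\mathbb R^3$ with $k=2$ and coordinate indices modulo 3. Put $h_j(x)=(x_j-\beta x_{j+1})_+$ and
$$f_i(x)=\tfrac12\|x\|^2+\tfrac12(x_1+x_2+x_3)^2+\tfrac{b_i}2\sum_{j=1}^3h_j(x)^2.$$
Here $b_i=n/\lfloor n/2\rfloor$ for $i\le\lfloor n/2\rfloor$, and $b_i=0$ otherwise. A random $b_i$ lies in $[0,3]$, has mean $1$, and has variance in $[1,2]$. Each $f_i$ is $1$-strongly convex and, for large $\beta$, $4\beta^2$-smooth. The minimizer is $0$.

For a small $T>0$ and a large real $M$, set
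$$\eta=T/M,\qquad\beta=T^{-1}\eta^{-1/4},\qquad\sigma=\eta\beta^2.$$
For fixed $T$ we have $\beta\asymp M^{1/4}$, $\sigma\asymp M^{-1/2}$ and $\sigma\beta^2=T^{-4}$.

Within an epoch, the error $r^t=\nabla f(x^t)-g^t$ is a martingale with increments
$$r_j^t-r_j^{t-1}=(b_{i_t}-1)\big[(\beta h_{j-1}-h_j)(x^t)-(\beta h_{j-1}-h_j)(x^{t-1})\big].\tag{5}$$

Call $(x,r)$ *good at scale $S>0$* if, after a cyclic shift of coordinates,
$$x=S(Ta,1,0),\qquad r=S(c_1,c_2/T,c_3),$$
where $a\in[\frac1{16},\frac18]$, $|c_1|\le\frac34$, $c_2\in[0,3]$ and $|c_3|\le1$. Restarting an epoch sets $r=0$, which preserves goodness.

### D.2 One cycle

**Lemma 3.** *There are absolute constants $\nu,c_0\in(0,1)$ such that the following holds for all sufficiently small $T$ and all $M\ge M_0(T)$. Start from a good state at scale $1$, and run without restarts. With probability at least $c_0$, the state is good at scale at least $1/T$ at every time $t\in[(1-\nu)M,M+1]$.*

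*Proof.* Below, $O(\cdot)$ hides absolute constants. The symbols $O_T(\cdot)$ and $o(1)$ refer to $M\to\infty$ with $T$ fixed. Put $u=t/M$, $N=\lceil M^{2/3}\rceil$ and $\Lambda=\log M$.

Let $t_1$ be the time at which coordinate 3 enters the support, and let $H_0=\beta h_2(x^{t_1})$. For $0\le s\le N$, define
$$Z_s=-\sigma H_0\sum_{l=1}^s(b_{i_{t_1+l}}-1)(1-\sigma)^{l-1}.$$
Extend $Z$ by $0$ for $s<0$ and by $Z_N$ for $s>N$. Then $\rho^t=r^t-r^0-Z_{t-t_1}e_3$ is a martingale.

We describe the trajectory for as long as
$$\|\rho^t\|\le T,\qquad|Z_{t-t_1}|\le\Lambda.\tag{6}$$
The estimates in each stage follow by induction on $t$. At the end we show that (6) fails with probability $o(1)$.

**Stage 1: support $\{1,2\}$.** Here $h_1=h_3=0$ and $h_2=x_2$, so
$$-g_1=c_1-x_2+O(T),\qquad-g_2=c_2/T+O(1),\qquad-g_3=\beta x_2+O(1).$$
Summing gives
$$x_2=1+c_2u+O(T),\qquad x_1/T=a-(1-c_1)u-\tfrac12c_2u^2+O(T).$$
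The last polynomial has slope at most $-1/4$, so its positive root $u_0$ is at most $1/2$.

The candidate $z_3$ lies in $[\eta\beta/2,5\eta\beta]$. It is $o(1)$, but it is much larger than the $O(\eta)$ steps of $x_1$. Hence coordinate 3 replaces coordinate 1 before $x_1$ changes sign, and $t_1/M=u_0+O(T)$. In particular,
$$H_0/\beta=1+c_2u_0+O(T)\in[0.9,3].$$

**Stage 2: the next $N$ steps.** On the support $\{2,3\}$, with positive entries, we have $h_1=0$ and $h_3=x_3$. Put $Y=\beta(x_2-\beta x_3)$ and $H=Y_+=\beta h_2$. Then
$$\begin{aligned}-g_1&=r_1-x_2-x_3+\beta x_3,\\-g_2&=r_2-2x_2-x_3-H/\beta,\\-g_3&=r_3-x_2-3x_3+H.\end{aligned}\tag{7}$$
Index time by $s=t-t_1$. Since $\eta\beta=o(\sigma)$,
$$Y_{s+1}=Y_s-\sigma\big(H_s+r_3+O(1)\big).\tag{8}$$
Taking positive parts and using (6) gives $H_{s+1}=(1-\sigma)H_s+O(\sigma\Lambda)$. Consequently,
$$H_s=(1-\sigma)^sH_0+O(\Lambda),\qquad H_{s+1}-H_s=-\sigma(1-\sigma)^sH_0+O(\sigma\Lambda).\tag{9}$$
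Both $x_2$ and $x_3$ move by $o(1)$ during this stage.

We check that the support does not change. For $s\le1/\sigma$ we have $-g_3\ge\beta/4$. So $x_3$ increases from at least $\eta\beta/2$ to at least $1/(5\beta)$. Afterwards it can lose only $O(\eta N\Lambda)=o(1/\beta)$. Therefore $|z_1|=O(\eta)+O(\eta\beta)x_3$ remains smaller than both $z_2$ and $z_3$.

Conditionally on the history up to $t_1$, the variable $W=T^2Z_N$ is a sum of independent centered terms of size $O(\sqrt\sigma)$. Its variance is
$$\tfrac12\operatorname{Var}(b_i)(H_0/\beta)^2(1+o(1)),$$
which lies between positive absolute constants. Define
$$v=1-u_0,\qquad G=\frac{1+c_2}{1/10+v/2},\qquad W_*=G/v.$$
Then $G\ge5/3$ and $W_*\in[5/3,23]$. By the Berry–Esseen theorem, the event
$$|W-W_*|\le\nu\tag{10}$$
has conditional probability at least $2c_0$ for large $M$, where $c_0>0$ depends only on $\nu$.

Assume (10). For $N/2\le s\le N$ we have $Z_s=Z_N+o(1)$, so $r_3=W/T^2+O(1)$. By (8), $Y$ then decreases by at least $\sigma$ per step. It is at most $O(\Lambda)$ at the start of this interval, and $N\sigma\gg\Lambda$. Hence $Y_N<0$.

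**Stage 3: until time $M+1$.** While $H=0$, summing (7) gives
$$Tx_3=W(u-u_0)+O(T),\qquad x_2=1+c_2u-\tfrac12W(u-u_0)^2+O(T).\tag{11}$$
The main term of $x_2$ is concave in $u$. It is at least $1$ at $u_0$, and it equals $G/10+O(\nu)$ at $u=1$. Thus $x_2\ge1/8$ throughout, for small $\nu$ and $T$.

The coordinate $x_3$ increases by at least $\eta/T^2$ per step, while $x_2$ changes by $O(\eta/T)$. So $Y$ keeps decreasing and $H$ remains $0$. The earlier bound on $|z_1|$ again shows that the support is unchanged.

For $u\in[1-\nu,1+1/M]$, equation (11) gives $Tx_3=G+O(\nu+T)\ge1$. Divide the state by $x_3$ and shift the coordinates. Up to errors $O(\nu+T)$, the new parameters are
$$a'=\tfrac1{10},\qquad c_1'=c_2/G\in[0,\tfrac35],\qquad c_2'=1/v\in[1,2],\qquad c_3'=0.$$
These lie strictly inside the allowed ranges. The state is therefore good for a small absolute $\nu$ and all small $T$.

**Validity of (6).** Stop the process when (6) first fails, at the end of Stage 2 if (10) fails, or at time $M+1$. By (5) and (9), the increments of the stopped martingale $\rho$ are:

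- $O_T(\eta\beta)$ in Stages 1 and 3;
- $O(\sigma\beta)$ at the single step $t_1$;
- $O(\sigma\Lambda)$ in Stage 2.

Their squares sum to $O_T(M\eta^2\beta^2+\sigma^2\beta^2+N\sigma^2\Lambda^2)=o(1)$. The stopped martingale $Z$ has variance $O(T^{-4})=o(\Lambda^2)$. By Doob's inequality, (6) fails with probability $o(1)$. Together with (10), this proves the lemma. ∎

### D.3 Proof of Theorem 2

Fix $T$ small enough for Lemma 3 and for $c_0/T^2\ge4/\nu$.

Suppose $m=JM$ for an integer $J\ge1$ and some $M\ge M_0$. Apply Lemma 3 successively from the times $\lfloor jM\rfloor$, $0\le j<J$. With probability at least $c_0^J$, the last $\nu M/2$ iterates of the epoch are good, with the scale multiplied by at least $T^{-J}$. Under either snapshot rule, one of them is selected with probability at least $\nu/(2J)$. Moreover,
$$\frac\nu{2J}\Big(\frac{c_0}{T^2}\Big)^J\ge2.$$
Starting from $x^0=(T/10,1,0)$, the $j$-th snapshot therefore has second moment at least $2^j$.

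It remains to match the given parameters, so let $\eta$ now denote the step in Theorem 2. If $\eta>2/L$, take $f_i=\frac L2\|x\|^2$. Then SARAH is gradient descent and diverges.

Otherwise put $A=\max\{16T^{-3},4M_0\}$ and $M_1=A/(\eta L)^2\ge M_0$. If $C\ge\sqrt A$, then $M_1\le m$. Set $J=\lfloor m/M_1\rfloor$ and $M=m/J\in[M_1,2M_1]$.

Multiply the instance by $T/(M\eta)$, so that step $\eta$ reproduces the trajectory above. Its smoothness is at most $4T^{-3/2}M^{-1/2}/\eta\le L$. Its strong convexity is at least $T\eta L^2/(2A)$, which is at least $\mu$ if $C\ge2A/T$. The instance therefore lies in $\mathcal F$. ∎

## E Proofs of the Upper Bounds

Write $F_t=f(x^t)-f(x^*)$, $d^t=x^t-x^*$, $\Delta^t=x^{t+1}-x^t$ and $e^t=g^t-\nabla f(x^t)$.

### E.1 Proof of Theorem 3

**One-step inequalities.** Since $x^t$ is $k$-sparse, $\|x^{t+1}-z\|\le\|x^t-z\|$. Equivalently, $\langle g^t,\Delta^t\rangle\le-\|\Delta^t\|^2/(2\eta)$. Smoothness and $\eta L\le1/4$ give
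$$F_{t+1}\le F_t-\frac3{8\eta}\|\Delta^t\|^2-\langle e^t,\Delta^t\rangle\le F_t-\frac{\|\Delta^t\|^2}{8\eta}+\eta\|e^t\|^2.\tag{12}$$

Lemma 1 and the choice of $k$ give $\langle g^t+\Delta^t/\eta,d^{t+1}\rangle\le\frac\mu4\|d^{t+1}\|^2$. By restricted strong convexity,
$$F_{t+1}\le\big\langle\nabla f(x^{t+1})-\nabla f(x^t)-\Delta^t/\eta-e^t,\;d^{t+1}\big\rangle-\tfrac\mu4\|d^{t+1}\|^2.\tag{13}$$
Hence $\mu F_{t+1}\le2\|e^t\|^2+4\|\Delta^t\|^2/\eta^2$. Combining this with (12), for any $1\le\alpha\le1+\eta\mu/64$,
$$\alpha F_{t+1}\le F_t-\frac{\|\Delta^t\|^2}{16\eta}+2\eta\|e^t\|^2.\tag{14}$$

**Error bounds.** Count time from the start of the epoch, or from the start of the run for B-SAGA. Each oracle satisfies
$$\mathbb E\|e^t\|^2\le L^2\sum_{j=1}^tK_j\,\mathbb E\|\Delta^{t-j}\|^2$$
with the following weights.

- *SARAH.* The increments of $e^t$ are orthogonal, so $K_j=1$ for $j\le m$.
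- *B-SVRG.* Splitting into bias and variance gives $\mathbb E_t\|e^t\|^2\le L^2\|x^t-\varphi\|^2$. So $K_j=m$ for $j\le m$.
- *B-SAGA.* Similarly, $\mathbb E_t\|e^t\|^2\le L^2P_t$, where $P_t=\frac1n\sum_i\|x^t-\varphi_i^t\|^2$. Young's inequality gives $\mathbb EP_{t+1}\le(1-p/2)\mathbb EP_t+3n\mathbb E\|\Delta^t\|^2$. So $K_j=3n(1-p/2)^{j-1}$.

Set aside SARAH with $\sqrt m\ge40\kappa$ for now. Take $\alpha=1+\eta\mu/64$, reduced to $1+1/(2m)$ for SARAH if that is smaller. Then $\sum_j\alpha^jK_j$ is at most $2m$, $2m^2$ and $15n^2$ in the three cases. Thus $32\eta^2L^2\sum_j\alpha^jK_j\le1$.

Multiplying (14) by $\alpha^t$ and summing yields $\mathbb EF_t\le\alpha^{-t}F_0$. For the epoch methods, $m(\alpha-1)\le1/2$, so either snapshot rule gives a factor $1-\Omega(m(\alpha-1))$ per epoch. The iteration bound follows.

**SARAH with $\sqrt m\ge40\kappa$.** Define $G_0=F_0$ and $G_t=F_t+\langle e^{t-1},d^t\rangle$. We have $e^0=0$ and $\mathbb E\langle e^t-e^{t-1},d^t\rangle=0$. So the first inequality of (12), and (13), give
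$$\mathbb EG_{t+1}\le\mathbb EG_t-\frac3{8\eta}\mathbb E\|\Delta^t\|^2,\qquad\mu G_{t+1}\le\frac{2\|\Delta^t\|^2}{\eta^2}.$$
Therefore $\mathbb EG_t\le(1+\eta\mu/8)^{-t}F_0$.

Since $\nabla f(x^*)=0$, we have $F_t\ge\frac\mu2\|d^t\|^2$. It follows that $G_t\ge F_t/2-\|e^{t-1}\|^2/\mu$. The quantity $Q=\mathbb E\|e^{t-1}\|^2/\mu$ thus satisfies
$$Q\le\frac{L^2}\mu\sum_{s<t}\mathbb E\|\Delta^s\|^2\le\frac{F_0-\mathbb EG_t}9\le\frac{F_0+Q}9.$$
So $Q\le F_0/8$, and
$$\mathbb EF_t\le\big(2(1+\eta\mu/8)^{-t}+\tfrac14\big)F_0.$$
Because $m\eta\mu\ge64$, either snapshot rule halves the expected gap in each epoch. ∎

### E.2 Proof of Proposition 1

Lemma 1 gives $\|z-x^*\|^2\ge(1-\eta\mu/2)\|d^{t+1}\|^2$. Put
$$B_t=\frac1n\sum_i\big[f_i(\varphi_i^t)-f_i(x^*)-\langle\nabla f_i(x^*),\varphi_i^t-x^*\rangle\big].$$
The table update gives $\mathbb E_tB_{t+1}=(1-p)B_t+pF_t$. Convexity and smoothness give $\mathbb E_t\|g^t\|^2\le4L(F_t+B_t)$. Since $g^t$ is unbiased,
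$$\mathbb E_t\|z-x^*\|^2\le(1-\eta\mu)\|d^t\|^2-\tfrac32\eta F_t+\tfrac12\eta B_t.$$
Hence $V_t=(1-\eta\mu/2)\|d^t\|^2+n\eta B_t$ satisfies
$$\mathbb E_tV_{t+1}\le\big(1-\min\{\eta\mu/2,\,p/2\}\big)V_t.$$
Finally, $F_t\le\frac L2\|d^t\|^2\le LV_t$. ∎
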